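\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Perf}{\mathrm{Perf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\epsilon}{\varepsilon}

\title{Never a step down:\\ What monotone evolution can learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study \emph{monotone} evolution in Valiant's model, where performance may never fall below that of an arbitrary starting point. Feldman showed that under quadratic loss and a fixed distribution, every class learnable from statistical queries evolves monotonically. He asked whether the same holds for linear loss, and for distribution-independent evolution. We answer both questions in the negative. Halfspaces are evolvable in both settings and monotonically evolvable in neither, as long as selection uses enough samples to resolve its own tolerance.

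If the target accuracy is fixed before the representation is chosen, the second obstacle remains but the first disappears. Every class evolvable in Valiant's model then evolves with a strict gain in each generation. Selection resembles a leaderboard, and our algorithm has an analogue of the offsets in Hardt's reduction from adaptive estimation to leaderboards.
\end{abstract}

\section{Introduction}

Valiant's theory of evolvability~\cite{Val09} treats evolution as a restricted form of learning. A genome computes a hypothesis and produces random mutants. Selection keeps one of them on the basis of its average performance. Feldman proved that this process is as powerful as learning from correlational statistical queries~\cite{Fel08}. With quadratic loss, it is as powerful as learning from arbitrary statistical queries~\cite{Fel09}.

These general simulations have an implausible feature. To recover from an arbitrary starting genome, they may give up its performance and begin again. An algorithm is called \emph{monotone} if its performance never falls below the starting level. Feldman~\cite[Theorem 5.4]{Fel12} showed that monotonicity is free when the loss is quadratic and the input distribution is fixed. He asked whether this extends to linear loss, the loss of Valiant's original model, and to distribution-independent evolution.

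Positive answers are known for particular classes. Under linear loss they include conjunctions on the uniform distribution~\cite{Val09} and homogeneous halfspaces on spherically symmetric distributions~\cite{KVV10}. Under quadratic loss, halfspaces with an inverse-polynomial margin evolve monotonically on all distributions~\cite{Fel11}. The best general result, due to Kanade, Valiant and Vaughan~\cite{KVV10}, lets performance drop by the accuracy parameter~$\epsilon$.

A monotone process is in the position of an analyst facing the \emph{Ladder} of Blum and Hardt~\cite{BH15}, which responds only to submissions that beat the record by a margin. Hardt~\cite{Har17} showed that such feedback can answer general queries. His reduction submits the query together with an offset that is known to improve the score, and scans offsets until the record breaks. Each answer uses up a slice of the range. In evolution an adversary chooses the starting point, so the issue is whether he can choose one at which no offset is left.

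\subsection{Our contributions}

Our first result is an offset that cannot be used up. We reserve an $O(\epsilon)$ share of the hypothesis for an average of queries, and divide this average by a smooth function of its norm. Inserting a new query changes the denominator, and that change acts as the offset.

\begin{theorem}[Informal version of Theorem~\ref{thm:ub} and Corollary~\ref{cor:bool}]
Suppose the set of genomes may depend on~$\epsilon$. Then every class learnable from correlational statistical queries evolves under linear loss with an inverse-polynomial gain in each generation, until it reaches performance $1-\epsilon$. On a fixed distribution, the construction preserves efficiency and needs only Boolean hypotheses.
\end{theorem}

The standard definition requires one set of genomes for all~$\epsilon$. Such a set contains nearly exact copies of each target, and these have no share in reserve. This gives the answer to the first question.

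\begin{theorem}[Informal version of Theorem~\ref{thm:linear}]
Under linear loss, halfspaces are not monotonically evolvable on the uniform distribution over $\{-1,1\}^n$.
\end{theorem}

Quadratic loss is harder to rule out. Shrinking an overconfident hypothesis improves it, so even a Boolean hypothesis can have an offset available. Moreover, the designer may exclude any inconvenient hypothesis from the set of genomes. We show by an extremal argument that every set of genomes contains a bad starting point.

\begin{theorem}[Informal version of Theorem~\ref{thm:quad}]
Under quadratic loss, halfspaces over $\{-1,1\}^n$ are not monotonically evolvable distribution-independently, even if the set of genomes may depend on~$\epsilon$.
\end{theorem}

So the margin assumption in~\cite{Fel11} cannot be dropped. Halfspaces are efficiently learnable from statistical queries~\cite{BFKV98}, and hence evolvable in both settings~\cite{Fel08,Fel09}. To our knowledge, these are the first separations of monotone evolvability from evolvability. Earlier impossibility results, such as~\cite{Val09,Fel08,Fel11,FG26}, are statistical query lower bounds and apply equally to both notions.

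Our lower bounds allow unlimited computation. They assume that the sample size is large enough to estimate performance within a fraction of the selection tolerance. This assumption is not needed against algorithms that gain in every generation. For Boolean hypotheses, it is not needed in the first lower bound either.

We borrow several tools. Running a learner against one's current model, to find a query on which the model is wrong, is from~\cite{Fel12}. Lemma~\ref{lem:climb} is a variant of arguments in~\cite{Fel12,KVV10}. Discrepancy was used against evolvability in~\cite{Fel08}. Hiding a parameter by cancelling low-degree Fourier coefficients is familiar from statistical query lower bounds, including~\cite{Fel11}.

\subsection{Preliminaries}

Let $X=\{-1,1\}^n$ with $n\ge2$, and let $U$ be the uniform distribution on~$X$. A \emph{target} is a function $f\colon X\to\{-1,1\}$ from a class $C$, together with a distribution $D$ from a family~$\cD$. A \emph{hypothesis} is a function $r\colon X\to[-1,1]$. Its performance under linear and quadratic loss is, respectively,
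\[
\Perf(r)=1-\E_D|f-r|=\E_D[fr]
\qquad\text{and}\qquad
\Perf(r)=1-\tfrac12\E_D(f-r)^2.
\]
A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

\paragraph{Evolution.}
We use the model of~\cite{Val09} as formulated in~\cite{Fel12}. An algorithm consists of a set $R$ of genomes, a randomized \emph{mutator} from $R$ to $R$, and parameters $t,p,s,g$. The numbers $1/t,p,s,g$ are at most polynomial in $n$ and $1/\epsilon$. Each genome computes a hypothesis, denoted by the same letter.

In one generation, the parent produces $p$ independent mutants. The performance of the parent and of each distinct mutant is estimated on $s$ random examples. A mutant is \emph{beneficial} if its estimate exceeds the parent's by at least~$t$. It is \emph{neutral} if the two estimates differ by less than~$t$. The next parent is the first beneficial mutant or, if there is none, the first neutral one. If neither exists, the run fails. The usual rule picks among the eligible mutants in proportion to their frequency, which is equivalent because the mutants are exchangeable.

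\begin{definition}
An algorithm \emph{evolves} $C$ over $\cD$ if, for every $\epsilon>0$, target and $r_0\in R$, the parents $r_0,r_1,\dots,r_g$ satisfy $\Perf(r_g)>1-\epsilon$ with probability at least $1-\epsilon$.

It is \emph{monotone} if, with probability at least $1-\epsilon$, also $\Perf(r_i)\ge\Perf(r_0)$ for all~$i$. It is \emph{strictly monotone} if, with that probability, performance never decreases and rises by an inverse polynomial in each generation that begins at performance at most $1-\epsilon$.
\end{definition}

In a \emph{standard} algorithm, $R$ depends only on $n$, while the mutator also receives~$\epsilon$. In a \emph{fixed-accuracy} algorithm, $R$ may depend on $\epsilon$ too. An algorithm is \emph{efficient} if mutation and evaluation have polynomial-size circuits.

We call an algorithm \emph{reliable} if
\begin{equation}\label{eq:s}
s\ge 32t^{-2}\ln\bigl(8(p+1)g/\epsilon\bigr).
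\end{equation}
By Hoeffding's inequality, with probability at least $1-\epsilon/4$ every estimate in a run then errs by less than~$t/4$. We call such a run \emph{accurate}. In an accurate run, a mutant whose performance is within $t/2$ of its parent's is neutral, and a beneficial mutant gains more than~$t/2$.

\paragraph{Statistical queries.}
A statistical query (SQ) is a function $\phi\colon X\times\{-1,1\}\to[-1,1]$. An answer is \emph{valid} if it is within a tolerance $\tau$ of $\E_D\phi(x,f(x))$. A correlational query (CSQ) has the form $y\phi(x)$. A class is learnable if polynomially many queries of inverse-polynomial tolerance suffice to find an accurate Boolean hypothesis, whichever valid answers are given. CSQ learnability is equivalent to evolvability in Valiant's model. On a fixed distribution it is also equivalent, non-uniformly, to SQ learnability~\cite{Fel08}.

\section{The Query Ladder algorithm}

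We begin by reducing the task to producing one good mutant with noticeable probability. The number of generations is then bounded in the same way as the number of Ladder updates.

\begin{lemma}\label{lem:climb}
Suppose that for every target and every $r\in R$ with $\Perf(r)\le1-\epsilon$, a mutant gains at least $\gamma$ with probability at least~$\pi$. If $1/\gamma$ and $1/\pi$ are polynomial, then there is a reliable, strictly monotone algorithm on~$R$.
\end{lemma}

\begin{proof}
Put $t=\gamma/2$, $g=\lceil8/\gamma\rceil+1$, $\alpha=\epsilon/(4g)$ and $p=\lceil\ln(4g/\epsilon)/(\alpha\pi)\rceil$. Choose $s$ by~\eqref{eq:s}. The new mutator calls the old one with probability $\alpha$ and otherwise returns the parent.

Each of the following events fails with probability at most~$\epsilon/4$. The run is accurate. The first mutant of every generation is the parent. Every generation that begins at performance at most $1-\epsilon$ contains a mutant that gains~$\gamma$.

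When all three hold, each generation either keeps the parent or gains more than~$\gamma/4$. It gains whenever performance is at most $1-\epsilon$. Since performance lies in $[-1,1]$, there are fewer than $g$ gains.
\end{proof}

Fix a CSQ learner that makes at most $T$ queries of tolerance $\tau$, where $1/\tau$ is an integer. Given valid answers, it outputs a Boolean $h$ with $\E_D[fh]\ge1-\epsilon/4$ with probability at least~$1/2$. We clock the learner so that it halts with some output on any answers. Consider all its executions in which the answers are multiples of $\tau/2$ in $[-1,1]$. Let $\cH$ be the set of their outputs. Let $\cQ$ consist of their queries, the negations of these, and the zero function.

\paragraph{Parameter settings.}
Put $\lambda=\tau/8$ and $\kappa=\epsilon/8$. We need an integer $B\ge1$ and a convex differentiable function $V\colon\mathbb{R}^X\to[0,\infty)$ that satisfies $V(c\psi)=c^2V(\psi)$ for real $c$, as well as
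\begin{align}
V(\psi+\delta)&\le V(\psi)+V'(\psi)\delta+B\|\delta\|_\infty^2
&&\text{for all }\psi,\delta,\label{eq:smooth}\\
\E_D\psi^2&\le V(\psi)+\lambda^2
&&\text{for all }D\in\cD,\ \psi\in\mathrm{conv}(\cQ).\label{eq:dom}
\end{align}

For an arbitrary family $\cD$, take $V(\psi)=\|\psi\|_n^2$, where $\|\psi\|_n^n=\sum_x|\psi(x)|^n$. The second derivative of $V$ in direction $\delta$ is at most $2(n-1)\|\delta\|_n^2$. Also $\|\cdot\|_\infty\le\|\cdot\|_n\le2\|\cdot\|_\infty$. So both conditions hold with $B=4n$.

For a single distribution $D$ and an efficient learner there is a cheaper choice, because $\log|\cQ|$ is polynomial. By Hoeffding's inequality, some sample of $O(\lambda^{-4}\log(2|\cQ|))$ points estimates $\E_D[\phi\phi']$ within $\lambda^2$ for all $\phi,\phi'\in\cQ$. Let $V(\psi)$ be the average of $\psi^2$ on this sample. Then \eqref{eq:smooth} holds with $B=1$, and \eqref{eq:dom} follows by bilinearity.

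In either case, put $N(\psi)=V(\psi)+\lambda^2$ and $J=256B/\tau^2$. The algorithm appears in Figure~\ref{fig:alg}. Its hypotheses take values in $[-1,1]$ because $N\ge\lambda^2$.

\begin{figure}[h]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Genome:} $h\in\cH$ and $\phi_1,\dots,\phi_J\in\cQ$. With $\psi=\frac1J\sum_j\phi_j$, it computes
\[
r=(1-\kappa)h+\kappa\lambda^2\psi/N(\psi).
\]
\textbf{Mutator:}
\begin{enumerate}
\item Pick $\hat c$ uniformly among the multiples of $\tau/(16B)$ in $[-1/\lambda,1/\lambda]$.
\item Run the learner. Answer each query $\phi$ by the multiple of $\tau/2$ in $[-1,1]$ nearest to $\hat c\,V'(\psi)\phi$.
\item Make one of the following at most $2TJ+2$ changes, chosen uniformly:
\begin{enumerate}
\item replace $h$ by the learner's output;
\item negate all of $\phi_1,\dots,\phi_J$;
\item replace one $\phi_j$ by a query from step 2, or by its negation.
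\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The Query Ladder. The mutator sees no data.}\label{fig:alg}
\end{figure}

Fix a target and a genome. Write $a(\delta)=\E_D[f\delta]$ and $F(\psi)=a(\psi)/N(\psi)$, so that
\[
\Perf(r)=(1-\kappa)a(h)+\kappa\lambda^2F(\psi).
\]
Let $c=F(\psi)$. By~\eqref{eq:dom} we have $a(\psi)^2\le N(\psi)$, and hence $|c|\le1/\lambda$. The linear functional
\[
G(\delta)=a(\delta)-c\,V'(\psi)\delta
\]
is the value of a query minus its offset. The mutator gives the learner the offsets as answers. The next lemma shows that a wrong answer leads to a better genome.

\begin{lemma}\label{lem:swap}
If a query $\phi$ from step 2 has $|G(\phi)|>\tau/2$, then some change of type (b) or (c) increases $F$ by at least $\tau/(16BJ)$.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:smooth} at zero gives $V(\delta)\le B\|\delta\|_\infty^2$. Hence $N\le2B$ on $\mathrm{conv}(\cQ)$. If $a(\psi)<-2\lambda$, negation increases $F$ by at least $4\lambda/(2B)=\tau/(4B)$.

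Assume now that $a(\psi)\ge-2\lambda$. Homogeneity gives $V'(\psi)\psi=2V(\psi)$, so
\[
G(\psi)=a(\psi)\,\frac{\lambda^2-V(\psi)}{\lambda^2+V(\psi)}.
\]
If $|a(\psi)|\le2\lambda$, this is at most $2\lambda$. If $a(\psi)>2\lambda$, then $a(\psi)^2\le N(\psi)$ forces $V(\psi)>\lambda^2$, and $G(\psi)$ is negative. In both cases, averaging gives a $j$ with $G(\phi_j)\le2\lambda=\tau/4$.

Choose the sign of $\phi$ so that $G(\phi)>\tau/2$, and let $\delta=(\phi-\phi_j)/J$. By convexity and~\eqref{eq:smooth},
\begin{align*}
N(\psi+\delta)\bigl(F(\psi+\delta)-c\bigr)
&=a(\delta)-c\bigl(V(\psi+\delta)-V(\psi)\bigr)\\
&\ge G(\delta)-|c|B\|\delta\|_\infty^2
\ \ge\ \frac{\tau}{4J}-\frac{32B}{\tau J^2}
\ =\ \frac{\tau}{8J}.
\end{align*}
Dividing by $N(\psi+\delta)\le2B$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ub}
If $C$ is CSQ learnable over $\cD$, then a reliable, strictly monotone, fixed-accuracy algorithm evolves $C$ over $\cD$ under linear loss. It is efficient if the learner is efficient and $\cD$ is a single distribution.
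\end{theorem}

\begin{proof}
Suppose $\Perf(r)\le1-\epsilon$. With inverse-polynomial probability, $|\hat c-c|\le\tau/(32B)$. Fix such a~$\hat c$. For every query $\phi$, convexity gives $|V'(\psi)\phi|\le\max_\pm V(\psi\pm\phi)\le4B$. The answer to $\phi$ therefore differs from $a(\phi)$ by at most
\begin{equation}\label{eq:answer}
|G(\phi)|+\tau/8+\tau/4.
\end{equation}

Consider the oracle that gives our answer when it is valid, and the true value otherwise. The learner succeeds against it with probability at least~$1/2$. So with that probability, step 2 either gives an invalid answer or outputs an $h^*$ with $a(h^*)\ge1-\epsilon/4$.

In the first case, \eqref{eq:answer} and Lemma~\ref{lem:swap} yield a change that gains $\gamma=\kappa\lambda^2\tau/(16BJ)$. In the second, replacing $h$ by $h^*$ gives performance at least $1-\epsilon/4-2\kappa=1-\epsilon/2$, a gain of at least $\epsilon/2\ge\gamma$. Step 3 picks the right change with probability at least $1/(2TJ+2)$. Now apply Lemma~\ref{lem:climb}. With the second choice of $V$, every step has polynomial-size circuits.
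\end{proof}

Valiant's original model uses Boolean hypotheses. On a fixed distribution we obtain these by rounding.

\begin{corollary}\label{cor:bool}
Suppose $C$ is efficiently SQ learnable over a distribution $D$, and $\log|C|$ is polynomial. Then an efficient, strictly monotone, fixed-accuracy algorithm with Boolean hypotheses evolves $C$ over~$D$.
\end{corollary}

\begin{proof}
Take $R$ and $\gamma$ from the construction for accuracy~$\epsilon/2$. Let $H=\{x:D(x)\ge\beta\}$ for a $\beta$ chosen below, and add to the genome a table of labels on~$H$. The new hypothesis follows the table on $H$ and equals $\mathrm{sign}(r(x)-\xi(x))$ elsewhere. The thresholds $\xi(x)$ are $k$-wise independent. Each is uniform on a grid in $[-1,1]$ so fine that the expected sign is within $\gamma/8$ of~$r(x)$.

Let $k$ be the least even integer above $\log_2(|C||R|)$. Since $\sum_{x\notin H}D(x)^2\le\beta$, the correlation with $f$ outside $H$ has $k$-th central moment at most $O(k\beta)^{k/2}$. For a suitable $\beta=\Theta(\gamma^2/k)$, it deviates from its mean by more than $\gamma/8$ with probability at most~$2^{-k}$. We can therefore fix one $\xi$, of polynomial description length, for which rounding changes performance by at most $\gamma/4$ for all $f\in C$ and $r\in R$.

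With probability $1/2$ the mutator flips a random table entry. If some entry is wrong, flipping it gains at least~$2\beta$. With the remaining probability it follows Figure~\ref{fig:alg}, adding to each answer the contribution of~$H$. It computes this contribution from the table to within $\tau/8$, for which \eqref{eq:answer} leaves room. If the table is right, the proof of Theorem~\ref{thm:ub} applies with $a(\delta)=\E_D[\one_{X\setminus H}f\delta]$. It yields a gain of at least $\gamma/2$ after rounding. Lemma~\ref{lem:climb} completes the proof.
\end{proof}

The construction also covers quadratic loss if we go beyond the model and let hypotheses toss coins. This shows that Theorem~\ref{thm:quad} must use the fact that hypotheses are functions.

\begin{corollary}
If $C$ is SQ learnable over $\cD$, then a strictly monotone, fixed-accuracy algorithm with randomized $\{-1,0,1\}$-valued hypotheses evolves $C$ over $\cD$ under quadratic loss.
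\end{corollary}

\begin{proof}
Use the domain $X\times\{-1,1\}$, the $\ell_{n+1}$ norm, and $a(\delta)=\E_D\delta(x,f(x))$. Let $m=\lambda^2\psi/N(\psi)$. With probability $1-\kappa$, predict $h(x)$. Otherwise predict each $y\in\{-1,1\}$ with probability $\frac14-\frac1{16}(3m(x,-y)+m(x,y))$, and predict $0$ with the remaining probability. In this second branch the expected squared error on label $y$ is $\frac32-\frac12m(x,y)$. Hence
\[
\Perf(r)=(1-\kappa)\Perf(h)+\kappa\bigl(1+\lambda^2F(\psi)\bigr)/4,
\]
and the proof of Theorem~\ref{thm:ub} applies with gain~$\gamma/4$.
\end{proof}

\section{Lower bounds for monotone algorithms}

Throughout this section, we run the algorithm with $\epsilon=1/n$ and take $n$ large. Let $M$ be a polynomial in $n$ that exceeds $n$, $pg+1$, $s$ and~$1/t$. For a strictly monotone algorithm, let $1/M$ also be less than its guaranteed gain.

Rejected mutants can carry information about the target. We first show that this information is useless while the run stays among genomes of nearly equal performance.

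Fix a set $\Pi\subseteq R$ containing $r_0$, which we call the \emph{plateau}. Fix also the coins for all $pg$ calls to the mutator. The \emph{blind walk} starts at $r_0$ and draws mutants with these coins. In each generation it moves to the first mutant in $\Pi$, and it stops if there is none. Let $\Lambda$ consist of $r_0$ and all the mutants it draws. Then $|\Lambda|\le M$, and $\Lambda$ does not depend on the target.

\begin{lemma}\label{lem:blind}
Suppose every genome in $\Lambda\cap\Pi$ has performance within $t/4$ of $\Perf(r_0)$. Then an accurate run with the same coins follows the blind walk while it stays in~$\Pi$. In particular, its first genome outside $\Pi$, if any, belongs to~$\Lambda$.
\end{lemma}

\begin{proof}
Suppose the two have agreed so far. They draw the same mutants, and all those in $\Pi$ are neutral. If the run selects a mutant in $\Pi$, that mutant is the first neutral one. It is therefore the first one in~$\Pi$.
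\end{proof}

\begin{definition}
A genome $r_0$, a plateau $\Pi$ and a random target form a \emph{trap} if $\Perf(r_0)\le39/40$ always, and each fixed $r\in R$ satisfies the following with probability at least $1-M^{-2}$:
\begin{itemize}
\item if $r\in\Pi$, then $|\Perf(r)-\Perf(r_0)|\le1/(4M)$;
\item if $r\notin\Pi$, then $\Perf(r)<\Perf(r_0)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:trap}
An algorithm that is reliable and monotone, or strictly monotone, has no trap among the targets it evolves.
\end{lemma}

\begin{proof}
Draw the target independently of the coins. With probability at least $1-1/M$, all members of $\Lambda$ satisfy the two conditions. Then no mutant of the first generation gains $1/M$, which rules out strict monotonicity.

A reliable monotone algorithm has an accurate, monotone and successful run with probability $1-O(\epsilon)$. By Lemma~\ref{lem:blind}, such a run cannot leave $\Lambda\cap\Pi$. Its final performance is at most $39/40+1/(4M)<1-\epsilon$, a contradiction.
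\end{proof}

From now on, an expectation over inputs with no subscript is taken under~$U$. For $w\in X$ and $\rho\in(0,1)$, let
\[
q_w(x)=\prod_{i=1}^n(1+\rho w_ix_i)
\]
be the density of the product distribution with mean~$\rho w$. The estimates we need for it are collected in Claim~\ref{claim:noise}.

\subsection{Linear loss}

\begin{theorem}\label{thm:linear}
No reliable monotone standard algorithm evolves halfspaces over $U$ under linear loss. Reliability need not be assumed if the algorithm is strictly monotone, or if its hypotheses are Boolean.
\end{theorem}

\begin{proof}
The constant $-1$ is a halfspace, and the algorithm evolves it to accuracy~$2^{-n}$. So $R$ contains an $r_0$ with $\E[1+r_0]\le2^{-n}$. Since $R$ does not depend on the accuracy, $r_0$ is a legal start for $\epsilon=1/n$. Let
\[
\Pi=\{r\in R:\E[1+r]\le M^{-4}\}.
\]

Draw $w$ uniformly, and let $f_w(x)=1$ exactly when $\langle w,x\rangle>2\sqrt n$. The fraction of positive points does not depend on $w$, and it exceeds $0.02$ by the central limit theorem. Hence $\Perf(r_0)\le39/40$. Every genome in $\Pi$ has performance within $M^{-4}$ of $\Perf(-1)$.

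Take $\rho=2/\sqrt n$. At every positive point,
\[
q_w(x)\ge(1-\rho^2)^{n/2}e^{\rho\langle w,x\rangle}\ge(1-o(1))e^2\ge7.
\]
Fix $r\notin\Pi$ and write $u=1+r\ge0$. By Claim~\ref{claim:noise}(a), $\E[q_wu]\le\frac32\E u$ except with negligible probability. In that case
\[
\Perf(r)-\Perf(-1)=2\E[\one_{f_w=1}u]-\E u\le-\tfrac47\E u<-2^{-n}.
\]
So $\Perf(r)<\Perf(r_0)$. We have built a trap, and Lemma~\ref{lem:trap} applies.

It remains to treat Boolean hypotheses with an arbitrary sample size. Redefine the blind walk to apply the actual selection rule to the mutants in $\Pi$, computing every estimate as if the hypothesis were~$-1$. This walk sees only the labels of the examples, whose law does not depend on~$w$. So $\Lambda$ is still independent of~$w$.

A run uses at most $2M^2$ examples, and a hypothesis in $\Pi$ differs from $-1$ on at most an $M^{-4}$ fraction of~$X$. With probability $1-O(M^{-2})$, the run therefore follows this walk while it stays in~$\Pi$. This replaces Lemma~\ref{lem:blind} in the proof of Lemma~\ref{lem:trap}.
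\end{proof}

\subsection{Distribution independence}

We use a theorem of Buhrman, Vereshchagin and de Wolf~\cite{BVW07} on the function
\[
\mathrm{OMB}(y,x)=\mathrm{sign}\Bigl(1+\sum_{i=1}^n(-2)^iy_ix_i\Bigr),\qquad x,y\in\{0,1\}^n.
\]
It has discrepancy $2^{-\Omega(n^{1/3})}$. That is, under some distribution on pairs $(y,x)$, we have $|\E_{y,x}[\one_Y(y)\one_Z(x)\mathrm{OMB}(y,x)]|\le2^{-\Omega(n^{1/3})}$ for all sets $Y$ and~$Z$. Below we write $Q(b)=\sum_xQ(x)b(x)$.

\begin{lemma}\label{lem:disc}
There is a random pair $(f,Q)$, where $f$ is a halfspace and $Q$ is a distribution with full support, such that the mean of $Q$ is $U$ and
\[
\E_{f,Q}|Q(fb)|\le\nu=2^{-\Omega(n^{1/3})}\qquad\text{for every }b\colon X\to[-1,1].
\]
\end{lemma}

\begin{proof}
Identify $X$ with $\{0,1\}^n$. Draw $y$ from its marginal, and draw $z$ uniformly. Let $f(x)=\mathrm{OMB}(y,x\oplus z)$, and let $Q$ be the conditional law of $x$ given $y$, shifted by~$z$. The shift makes the mean of $Q$ uniform. For fixed $z$, split the $y$'s by the sign of $Q(fb)$, and split $b$ into its positive and negative parts. This bounds $\E_y|Q(fb)|$ by four times the discrepancy. Finally, replace $Q$ by $(1-2^{-n})Q+2^{-n}U$.
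\end{proof}

\begin{theorem}\label{thm:quad}
No reliable monotone algorithm, standard or fixed-accuracy, evolves halfspaces over all distributions on $X$ under quadratic loss. Reliability need not be assumed if the algorithm is strictly monotone.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm. Put $\theta=n^{-1/2}$ and $\zeta=M^{-11}$. To find a genome with no offset left, we use the two potentials
\[
\Phi_\pm(r)=\E\max\bigl\{0,\ 1-(r\mp\tfrac12)^2\bigr\}.
\]
Choose a sign and a genome $r_0$ whose potential is within $\zeta$ of the supremum over both signs and all of~$R$. Every number in $[-1,1]$ is within $\frac12$ of $\frac12$ or of~$-\frac12$. So $\Phi_++\Phi_-\ge3/4$, and the supremum is at least~$3/8$. Halfspaces are closed under negation, so after negating all hypotheses if necessary, we may assume that the chosen potential is~$\Phi_-$.

The first claim shows that $r_0$ is almost Boolean. Otherwise we could make its values look like the true conditional means of the label.

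\begin{claim}\label{claim:boolean}
The set $S=\{x:|r_0(x)|<1-\theta\}$ has $U(S)<\zeta$.
\end{claim}

\begin{proof}
Suppose $U(S)\ge\zeta$. Draw $(f,Q)$ from Lemma~\ref{lem:disc}, conditioned on $Q(S)\ge\zeta/2$. This event has probability at least $\zeta/2$, so the correlation bound still holds with $2\nu/\zeta$ in place of~$\nu$.

For each $\sigma\in\{-1,1\}$, consider the function $\sigma f$ with the distribution proportional to
\[
\mu_\sigma=\one_S\,(1+\sigma fr_0)\,Q.
\]
The mass of $\mu_\sigma$ lies between $\theta Q(S)$ and $2Q(S)$, so it is at least an inverse polynomial. Expanding with $f^2=1$, the unnormalized loss of a hypothesis $r$ is
\begin{equation}\label{eq:calibrated}
\mu_\sigma\bigl((\sigma f-r)^2\bigr)=Q\bigl(\one_S(1-r_0^2)\bigr)+d(r)+\sigma Q(fb_r).
\end{equation}
Here $d(r)=Q(\one_S(r-r_0)^2)$ and $b_r=\one_S(r_0+r_0r^2-2r)$, so that $|b_r|\le4$.

Let $\Pi$ be the set of genomes that agree with $r_0$ on~$S$. They have the same performance as~$r_0$. The list $\Lambda$ is independent of $(f,Q)$. By Markov's inequality, with probability $1-o(1)$ we have $|Q(fb_r)|\le\sqrt\nu$ for all $r\in\Lambda$. On this event, \eqref{eq:calibrated} has three consequences.
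\begin{enumerate}
\item For both signs, $\Perf(r_0)\le1-\theta/6<1-\epsilon$, since $1-r_0^2\ge\theta$ on~$S$.
\item For both signs, no $r\in\Lambda$ improves on $r_0$ by more than a negligible amount.
\item If $r\in\Lambda$ is at least as good as $r_0$ for one sign, then $d(r)\le2\sqrt\nu$. Its performance is then negligibly far from that of $r_0$ for both signs.
\end{enumerate}
The first two already rule out strict monotonicity.

For a reliable monotone algorithm, run it on both targets with the same mutator coins. With positive probability, the event above holds and both runs are accurate, monotone and successful. By item 1, both runs leave~$\Pi$. By Lemma~\ref{lem:blind}, each follows the blind walk until it does. Let $r$ be the earlier of the two exits, ordered by generation and then by position among the mutants. Say it occurs in run~$\sigma$.

By item 2, that generation has no beneficial mutant in either run. So $r$ is the first neutral mutant in run $\sigma$, and no mutant before it in that generation lies in~$\Pi$. By monotonicity and item 3, $r$ is also neutral in run~$-\sigma$. That run cannot select a mutant before $r$, since this would be an earlier exit. So both runs select~$r$.

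Now $r$ is at least as good as $r_0$ for both signs. Summing~\eqref{eq:calibrated} over the two signs gives $d(r)=0$. As $Q$ has full support, this means $r\in\Pi$, a contradiction.
\end{proof}

For the rest of the proof, let $S=\{x:r_0(x)\le-1+\theta\}$ and $u=1+r_0$, so that $0\le u\le\theta$ on~$S$. For a genome $r$, write $\Delta=\one_S(r-r_0)$. The second claim is where we use the extremal choice of~$r_0$.

\begin{claim}\label{claim:extremal}
We have $U(S)\ge3/8-2\zeta$, and every $r\in R$ satisfies
\[
\E[(1-2u)\Delta]\le\E\Delta^2+2\zeta.
\]
\end{claim}

\begin{proof}
The integrand of $\Phi_-(r_0)$ is at most $1$, and it vanishes where $r_0\ge1-\theta$. By Claim~\ref{claim:boolean},
\[
\Phi_-(r_0)\le\E\bigl[\one_S(1-(r_0+\tfrac12)^2)\bigr]+\zeta.
\]
This gives the bound on~$U(S)$. For any $r\in R$, we also have
\[
\E\bigl[\one_S(1-(r+\tfrac12)^2)\bigr]\le\Phi_-(r)\le\Phi_-(r_0)+\zeta.
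\]
Combine the two displays, using $(r_0+\frac12)^2-(r+\frac12)^2=(1-2u)\Delta-\Delta^2$ on~$S$.
\end{proof}

We now build a trap at~$r_0$. Put $A=\ln n$, $\rho=2A/\sqrt n$ and $k=\lfloor\sqrt A\rfloor$. Let $\bar q_w$ be the part of $q_w$ of Fourier degree at most $k$, and let $K_w=\{x:|\langle w,x\rangle|\le A\sqrt n\}$.

Draw $w$ uniformly. Let $f_w(x)=-1$ exactly when $\langle w,x\rangle>A\sqrt n$. Let $D_w$ be proportional to
\[
\mu_w=\one_S\left(4q_w\one_{f_w=-1}+\one_{K_w}\,\frac{\frac12-u+4u\bar q_w}{2-u}\right).
\]
The first term puts enough weight on negative points to penalize any sizable move. The second weights the positive points so that the first-order effect of a move reveals almost nothing about~$w$.

By Claim~\ref{claim:noise}(c) and $u\le n^{-1/2}$, the fraction equals $1/4+o(1)$ on $S\cap K_w$. So $\mu_w$ is nonnegative and at most $4q_w+1$. By Claims~\ref{claim:extremal} and~\ref{claim:noise}(d), the second term has mean at least~$1/12$. Hence $1/12\le\E\mu_w\le5$. On $S\cap K_w$ the label is $+1$, and $r_0$ has squared error at least~$3$. It follows that $\Perf(r_0)\le39/40$.

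Let $L_w(r)=\E[\mu_w(f_w-r)^2]$ be the unnormalized loss, and let
\[
\Pi=\{r\in R:\E\Delta^2\le M^{-10}\}.
\]

Suppose first that $r\in\Pi$. Since $\E_wq_w(x)=1$ for every $x$,
\[
\E_w|L_w(r)-L_w(r_0)|\le20\,\E|\Delta|\le20M^{-5}.
\]
By Markov's inequality, $|\Perf(r)-\Perf(r_0)|$ exceeds $1/(4M)$ with probability $O(M^{-4})$.

Suppose next that $r\notin\Pi$. The residual $f_w-r_0$ equals $-u$ on negative points and $2-u$ on positive points. On $S$ we therefore have
\begin{align*}
\mu_w(f_w-r_0)
&=-4uq_w\one_{f_w=-1}+\one_{K_w}\bigl(\tfrac12-u+4u\bar q_w\bigr)\\
&=\tfrac12-u-4u(q_w-\bar q_w)+e_w,
\end{align*}
where $\E[\one_S|e_w|]$ is negligible by Claim~\ref{claim:noise}(d). The same claim shows that $\E[\mu_w\Delta^2]\ge4\E[q_w\Delta^2]-n^{-\omega(1)}$. Using Claim~\ref{claim:extremal}, we get
\begin{align*}
L_w(r)-L_w(r_0)
&=\E[\mu_w\Delta^2]-2\E[\mu_w(f_w-r_0)\Delta]\\
&\ge4\E[q_w\Delta^2]-\E\Delta^2-2\zeta+8\E[(q_w-\bar q_w)u\Delta]-n^{-\omega(1)}.
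\end{align*}

The functions $\Delta^2/4$ and $u\Delta$ do not depend on~$w$. By parts (a) and (b) of Claim~\ref{claim:noise}, except with negligible probability,
\[
\E[q_w\Delta^2]\ge\tfrac12\E\Delta^2
\qquad\text{and}\qquad
8\bigl|\E[(q_w-\bar q_w)u\Delta]\bigr|\le\zeta.
\]
In that case $L_w(r)-L_w(r_0)\ge M^{-10}-4\zeta>0$. Both conditions of a trap hold, which contradicts Lemma~\ref{lem:trap}.
\end{proof}

\section{Conclusion and open problems}

Monotonicity is a real restriction on evolution. Under the standard definition, Feldman's theorem fails for halfspaces if quadratic loss is replaced by linear loss, and also if the distribution is unknown. Fixing the accuracy in advance repairs the first failure for every class, but does not repair the second.

Three questions remain. First, our lower bounds do not cover real-valued algorithms that are monotone, but not strictly so, and whose samples are too small for~\eqref{eq:s}. Such an algorithm might extract information from the sampling noise itself. Second, Claim~\ref{claim:boolean} uses only decision lists, whereas the trap that follows it uses biased majorities. We do not know whether decision lists alone evolve monotonically on all distributions. Third, for general families of distributions our mutator evaluates a norm over the whole domain, and we do not know whether it can be made efficient.

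\appendix
\section{Estimates for slightly biased product distributions}

In this appendix, norms are taken with respect to $U$, and $w$ is uniform. Recall that $A=\ln n$ and $k=\lfloor\sqrt A\rfloor$.

\begin{claim}\label{claim:noise}
Part (a) holds for all $0<\rho\le2A/\sqrt n$. Parts (b)--(d) hold for $\rho=2A/\sqrt n$.
\begin{enumerate}
\item[(a)] Fix a constant $c$. If $b\colon X\to[0,1]$ has $\E b\ge n^{-c}$, then $|\E[q_wb]-\E b|\le\frac12\E b$ except with negligible probability, uniformly in~$b$.
\item[(b)] If $b\colon X\to[-1,1]$, then $\E_w|\E[(q_w-\bar q_w)b]|\le\rho^{k+1}$, which is negligible.
\item[(c)] On $K_w$ we have $|\bar q_w|\le n^{o(1)}$.
\item[(d)] For every $w$, both $\E[q_w\one_{\langle w,x\rangle\le A\sqrt n}]$ and $\E[(1+|\bar q_w|)\one_{X\setminus K_w}]$ are negligible.
\end{enumerate}
\end{claim}

\begin{proof}
Let $T_\rho$ be the noise operator, which multiplies Fourier coefficients of degree $j$ by~$\rho^j$. Then $\E[q_wb]=T_\rho b(w)$.

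(a) The hypercontractive inequality~\cite[Chapter 9]{OD14} gives $\|T_{1/A}v\|_{1+A^2}\le\|v\|_2$ and $\|T_{1/A}v\|_2\le\|v\|_{1+A^{-2}}$ for all~$v$. Write $T_\rho=T_{1/A}T_{\rho A^2}T_{1/A}$. The middle factor multiplies the $2$-norm of a mean-zero function by at most~$\rho A^2$. Hence, for large $n$,
\[
\|T_\rho b-\E b\|_{1+A^2}
\le\rho A^2\|b\|_{1+A^{-2}}
\le\rho A^2(\E b)^{1-A^{-2}}
\le2\rho A^2\,\E b.
\]
By Markov's inequality, the failure probability is at most $(4\rho A^2)^{1+A^2}$, which is negligible.

(b) By Parseval's identity, the second moment is $\sum_{|I|>k}\rho^{2|I|}\hat b(I)^2\le\rho^{2k+2}$.

(c) For complex $z$, write $P(z)=\prod_i(1+zw_ix_i)=\sum_je_jz^j$. Since $|1\pm z|^2\le\exp(\pm2\,\mathrm{Re}\,z+|z|^2)$, we have
\[
|P(z)|\le\exp\bigl(|z|\,|\langle w,x\rangle|+n|z|^2/2\bigr).
\]
For $x\in K_w$ and $|z|=1/(A\sqrt n)$, this is at most~$5$. Cauchy's estimate gives $|e_j|\le5(A\sqrt n)^j$. Therefore
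\[
|\bar q_w(x)|=\Bigl|\sum_{j\le k}e_j\rho^j\Bigr|\le5\sum_{j\le k}(2A^2)^j=n^{o(1)}.
\]

(d) Under the density $q_w$, the mean of $\langle w,x\rangle$ is $2A\sqrt n$. Hoeffding's inequality bounds the first quantity by $e^{-A^2/2}$. It also gives $U(X\setminus K_w)\le2e^{-A^2/2}$. Moreover,
\[
\|\bar q_w\|_2^2=\sum_{j\le k}\binom nj\rho^{2j}\le\sum_{j\le k}(4A^2)^j=n^{o(1)}.
\]
The bound on the second quantity follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
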